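# How Much Acceleration Survives a Small Initial Sample? The Exponent 5/6 for Strongly Morse Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sample size methods carry a local minimum of a nonconvex empirical risk from one sample size to the next. For strongly Morse risks with condition number $\kappa$, Mokhtari, Ozdaglar and Jadbabaie complete each stage with $\tilde O(\sqrt\kappa)$ gradients, but only from an initial sample up to $\kappa$ times larger than gradient descent needs. We ask how much acceleration is possible without the larger sample.

We give a randomized method that completes a stage with $\tilde O(\kappa^{5/6})$ gradients, and prove that every deterministic first-order method needs $\Omega(\kappa)$. More generally, a deterministic method allowed $J\le\kappa^{1/3}$ Hessians has complexity $\tilde\Theta(\kappa/\sqrt{1+J})$. The exponent $5/6$ is therefore optimal for methods that use randomness only to examine curvature, at the usual price of $\sqrt\kappa$ gradients. Full acceleration is impossible for every method: randomized methods of any order need $\Omega(\kappa^{2/3})$ queries, and $\Omega(\kappa)$ if they must keep the same local minimum.

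## 1 Introduction

Empirical risks built from nested samples are close to one another, so a minimizer for $m$ samples is a good starting point for $2m$ samples. This observation lowers the cost of convex empirical risk minimization (ERM) [Daneshmand et al., 2016, Mokhtari and Ribeiro, 2017]. Mokhtari et al. [2019] extended it to nonconvex losses whose population risk is strongly Morse. They find a local minimum once, on a small sample, and then update it after each doubling.

Their results contain a trade-off. Gradient descent can start once the statistical error of the gradient is a constant fraction of the Morse threshold $\alpha$, but its cost per stage is at least linear in $\kappa$. Accelerated gradient descent costs $\tilde O(\sqrt\kappa)$, but requires an error of order $\alpha/\sqrt\kappa$, which takes $\kappa$ times as many samples. Is this requirement real, and what is the best rate without it?

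The answer is not suggested by the neighboring theories. Strongly convex functions have complexity $\sqrt\kappa$ [Nesterov, 2004], whereas Polyak–Łojasiewicz functions have complexity $\kappa$ [Yue et al., 2023]. A strongly Morse function has positive curvature along the whole way from the warm start to a minimum. However, the region in which this is guaranteed is nonconvex and unknown, and a long step can leave it without any visible sign.

We show that the answer is an intermediate exponent. Our method takes unverified momentum steps of length $\ell$ and later locates a faulty step by bisection. A boundary that was crossed unnoticed within one step must be steep, and a steep boundary can be used to reduce the gradient norm by a factor $1-\Omega(\ell^{-2})$. Hence only $O(\ell^2)$ faults need repair. Each costs $\tilde O(\sqrt\kappa)$, and balancing $\kappa/\ell$ against $\ell^2\sqrt\kappa$ gives $\kappa^{5/6}$. Our lower bound hides $\ell^2$ thin walls so that even a full Hessian exposes only one of them.

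Among earlier works, Carmon et al. [2018] accelerate strict-saddle optimization, with bounds that are polynomial in the Lipschitz constant of the Hessian. Our query bounds do not involve that constant. Curtis et al. [2026] study progressive sampling under a strong Morse condition for constrained problems. Su et al. [2026] use global inversion, Legendre duality and continuation for uniformly nondegenerate functions, with rates at least linear in the condition number. Gradient–Hessian trade-offs are known for finding stationary points of general nonconvex functions [Adil et al., 2025, Wu et al., 2026]. In the method of Adil et al. the Hessian is a preconditioner, whereas ours reads a single bit from it. We know of no earlier bound sublinear in $\kappa$ for a warm start of constant quality.

Several ingredients are borrowed. Running a convex method until it is contradicted is an idea of Carmon et al. [2017], and our repair step is a form of the subgradient aggregation of Wolfe [1975]. The lower bounds use resisting oracles [Nemirovski and Yudin, 1983] and the inability of deterministic gradient methods to see negative curvature (see Dragomir et al. [2026]). The exponent $2/3$ comes from the same staggered geometry as in the ball-oracle bound of Carmon et al. [2020].

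**Outline.** Section 2 isolates the problem solved in one stage, and Section 3 describes the method. Section 4 states the upper and lower bounds, which Section 5 compares with earlier ones. Section 6 concludes. All proofs are in Section 7.

**Notation.** Norms are Euclidean or operator norms, and $B^p(r)$ is the centered ball of radius $r$ in $\mathbb R^p$. The letter $c$ denotes positive universal constants. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## 2 Preliminaries

Let $R$ be the population risk and $R_n$ the empirical risk of the first $n$ of $N$ independent samples. We use the following uniform convergence result in the form given by Mokhtari et al. [2019].

**Theorem 1** (Mei et al. [2018]). *Suppose that on $B^p(r)$ the loss gradient is $\tau^2$-sub-Gaussian and the loss Hessian, evaluated on unit vectors, is $\tau^2$-sub-exponential. Suppose they are Lipschitz with constants $M=\tau^2p^{c_h}$ and $L=\tau^3p^{c_h}$. Let $C=C_0\max\{c_h,\log(r\tau/\zeta),1\}$, with $C_0$ universal. For $n\ge Cp\log p$, with probability at least $1-\zeta$,*

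$$\sup_{B^p(r)}\|\nabla R_n-\nabla R\|\le\epsilon_n,\qquad \sup_{B^p(r)}\|\nabla^2R_n-\nabla^2R\|\le\tau\epsilon_n,\qquad \epsilon_n:=\tau\sqrt{\frac{Cp\log n}{n}}. \tag{1}$$

Each stage works with one function $f:\mathbb R^p\to\mathbb R$ of the following kind.

**Assumption 1.** *The gradient of $f$ is $M$-Lipschitz and its Hessian is $L$-Lipschitz.*

**Assumption 2.** *The function $f$ is $(\alpha,\beta)$-strongly Morse: wherever $\|\nabla f\|\le\alpha$, all eigenvalues of $\nabla^2f$ have absolute value at least $\beta$.*

The parameters are known, and $\kappa:=M/\beta\ge2$. For $0<\delta\le1/2$, the **stage problem** $\mathsf P(\delta)$ is:

> Given $w_0$ with $\|\nabla f(w_0)\|\le\delta\alpha$ and $\nabla^2f(w_0)\succ0$, find $w$ with $\|\nabla f(w)\|\le\delta\alpha/4$ and $\nabla^2f(w)\succ0$.

At sample size $n$ one has $\delta\asymp\epsilon_n/\alpha$. The accelerated guarantee of Mokhtari et al. covers $\delta\lesssim\kappa^{-1/2}$.

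A *gradient query* returns $f$ and $\nabla f$ at a point, and a *Hessian query* also returns $\nabla^2f$. A *curvature test*, made at a point where $\|\nabla f\|\le\alpha$, only reports whether $\nabla^2f\succ0$.

Replacing $f$ by $M\alpha^{-2}f(\alpha\,\cdot/M)$ preserves $\kappa$ and $\delta$. We therefore describe and analyze the method with $M=\alpha=1$. A *basin* is a connected component of $\{\|\nabla f\|<1\}$ on which the Hessian is positive definite. No eigenvalue can change sign on a component, so this can be checked at any one of its points. The *core* of a basin is its subset where $\|\nabla f\|<3/4$.

## 3 A Momentum Scheme with Delayed Verification

Fix $a=10^{-4}$, and let $\mu\asymp1/\kappa$ be the constant of Proposition 1 below.

The basic subroutine is a guarded accelerated method. The call $\mathrm{Solve}(x,v,\nu,\eta)$, with $\nu\in\{0,\mu\}$, works on

$$H(z)=f(z)-\langle v,z\rangle-\tfrac\nu2\|z-x\|^2. \tag{2}$$

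Starting from $z_{-1}=z_0=x$, it performs $\lceil\mu^{-1/2}\log(2+\|\nabla f(x)-v\|^2/(\mu\eta))\rceil$ iterations of

$$\tilde z_j=z_j+\tfrac{1-\sqrt\mu}{1+\sqrt\mu}(z_j-z_{j-1}),\qquad z_{j+1}=\tilde z_j-\nabla H(\tilde z_j),$$

and returns the last iterate. It aborts if ever $\|z_j-z_{j-1}\|>1/10$ or $\|\nabla f(z_j)\|>5/8$.

The main method maintains pairs $(x,u)$. The vector $-u$ is the next step, and $u/s$ is a gradient value believed to be reachable from $x$ by Solve. Algorithm 1 is one round. Rounds are repeated until the gradient norm is at most $\delta/4$.

---

**Algorithm 1** One round with stride $\ell\ge1$

**Input:** $x_0$, with $\gamma=\|\nabla f(x_0)\|$. Set $s=\ell/\gamma$, $\theta=1-\mu s$, $T=\lceil2a/(\mu s\ell^2)\rceil$, $\eta=a/T$ and $u_0=s\nabla f(x_0)$.

1. **Run.** For $k=0,\dots,T-1$, set
$$y_k=x_k-u_k,\quad d_k=\nabla f(y_k)-\theta u_k/s,\quad x_{k+1}=y_k-d_k/2,\quad u_{k+1}=\theta(u_k+d_k/2).$$
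2. **Bisect.** Declare index $0$ accepted and index $T+1$ rejected. Using the audit below, find by bisection an accepted $k$ such that $k+1$ is rejected.
3. **Repair.** If $\|u_k\|^2\le\ell^2-a$, set $(x,u)=(x_k,u_k)$. Otherwise let $m=\lceil100\ell\rceil$ and find the first $t\in\{0,1/m,\dots,1\}$ for which
$$d=\nabla f(x_k-tu_k)-(1-t\mu s)u_k/s\quad\text{satisfies}\quad\langle d,u_k\rangle\le-2a.$$
Then set $x=x_k-tu_k$ and $u=(1-t\mu s)(u_k+d/4)$.
4. **Land.** Return $\mathrm{Solve}\big(x,\ u/s,\ 0,\ \tfrac12(a\gamma/(8\ell^2))^2\big)$.

---

The *audit* accepts an index $k$ if the following conditions, checked in order, all hold:

- $\|u_k\|\le\ell$ and $\|\nabla f(x_k)\|\le5/8$.
- The curvature test at $x_k$ is positive.
- $\mathrm{Solve}(x_k,u_k/s,\mu,\eta)$ returns a point $z$ without aborting.
- $\hat e_k:=H(x_k)-H(z)+\eta$ is at most $\min\{4a,\ \ell^2-\|u_k\|^2-k\eta\}$.

Acceptance need not be monotone in $k$. Bisection only keeps an accepted left endpoint and a rejected right endpoint.

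## 4 Main Result

A basin need not be convex, but on its core $f$ agrees with a globally strongly convex function.

**Proposition 1.** *There is a universal $C_1\ge8$ such that, with $\mu=1/(C_1\kappa)$, every basin has a* model *$\bar f:\mathbb R^p\to\mathbb R$ with the following properties. The model is $1$-smooth and $2\mu$-strongly convex, the core equals $\{\|\nabla\bar f\|<3/4\}$, and $f=\bar f$ on the core.*

The guards ensure that Solve sees only the model.

**Proposition 2.** *Let $x$ lie in a core and let $\|v\|\le1/2$. Let $\bar H$ be (2) with $f$ replaced by the model of that core.*

1. *If Solve does not abort, its output $z$ lies in the same core and $\bar H(z)-\min\bar H\le\eta$.*
2. *If $\bar H(x)-\min\bar H\le4a$, then Solve does not abort.*

### 4.1 Upper bounds

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) The problem $\mathsf P(\delta)$ can be solved deterministically, within the basin of $w_0$, with $O((\sqrt\kappa+\delta\kappa)\log\kappa)$ gradient queries.*

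*(b) For $1\le\ell\le\delta\sqrt\kappa$, repeating Algorithm 1 solves $\mathsf P(\delta)$ with*

$$O\big(\delta\kappa/\ell+\ell^2\sqrt\kappa\log^2\kappa\big)\ \text{gradient queries and}\ \ O(\ell^2\log\kappa)\ \text{curvature tests}.$$

A curvature test can be simulated with $\tilde O(\sqrt\kappa)$ gradients and a random vector. Optimizing $\ell$ gives our main upper bound.

**Theorem 3.** *Under Assumptions 1 and 2, a randomized method solves $\mathsf P(\delta)$ with probability at least $1-\zeta$ using*

$$O\Big(\sqrt\kappa\,(1+\delta^2\kappa)^{1/3}\,\log\kappa\,\log\frac{\kappa p}{\zeta}\Big) \tag{3}$$

*gradient queries. For $\delta=1/2$ this is $\tilde O(\kappa^{5/6})$.*

### 4.2 Lower bounds

The next two theorems hold for the class defined by Assumptions 1 and 2, for any $L\ge M^2/\alpha$.

**Theorem 4.** *Suppose a deterministic method solves $\mathsf P(\delta)$ with at most $Q$ queries, of which at most $J$ are Hessian queries, in a dimension $p\ge Q+2J+5$. Then*

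$$Q+1\ge\frac{c\,\delta\kappa}{\sqrt{1+J}}.$$

Let $\delta^2\kappa\ge1$ and $J_*=(\delta^2\kappa)^{1/3}$. Theorems 2 and 4 show that the complexity with $J\le J_*$ Hessians is $\tilde\Theta(\delta\kappa/\sqrt{1+J})$. For the upper bound, use Theorem 2(a) if $J=O(\log\kappa)$, and Theorem 2(b) with $\ell^2\asymp J/\log\kappa$ otherwise.

Considering $J\ge J_*$ and $J<J_*$ separately also gives

$$Q+1+\sqrt\kappa\,J\ge c\sqrt\kappa\,(\delta^2\kappa)^{1/3}. \tag{4}$$

Thus (3) is optimal, up to logarithms, among deterministic methods that call a curvature routine at a price of $\sqrt\kappa$. This remains true if the routine returns the entire Hessian.

**Theorem 5.** *Consider randomized methods that make at most $Q$ queries, each returning all derivatives of $f$ at a point, and that succeed with probability at least $1/2$.*

*(a) Solving $\mathsf P(\delta)$ in every dimension requires $Q+1\ge c(\delta\kappa)^{2/3}$.*

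*(b) If the output must lie in the basin of $w_0$, then $Q+1\ge c\,\delta\kappa$, already for $p=1$.*

Part (b) matches Theorem 2(a) for $\delta\ge\kappa^{-1/2}$. The speedup in Theorem 3 is possible only because the method may end at a different local minimum.

### 4.3 Empirical risk minimization

**Corollary 1.** *In the setting of Theorem 1, let $R$ be $(\alpha,\beta)$-strongly Morse on $B^p(r)$, with $\|\nabla R\|>\alpha$ on the boundary. Let $m_0\ge\max\{3,Cp\log p\}$ satisfy $\epsilon_{m_0}\le\min\{\alpha/16,\beta/(2\tau)\}$. Suppose we are given $w_{m_0}\in B^p(r)$ with $\|\nabla R_{m_0}(w_{m_0})\|\le\epsilon_{m_0}$ and $\nabla^2R_{m_0}(w_{m_0})\succ0$.*

*Then, with probability $1-O(\zeta\log N)$, we can find $w_N$ with $\|\nabla R_N(w_N)\|\le\epsilon_N$ and $\nabla^2R_N(w_N)\succeq\frac\beta2I$ using*

$$\tilde O\big(N\sqrt\kappa+m_*^{1/3}N^{2/3}\kappa^{5/6}\big),\qquad m_*:=Cp\tau^2/\alpha^2\le m_0,$$

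*evaluations of a sample loss and its gradient.*

Up to constants, the condition on $m_0$ is the one that Mokhtari et al. impose for plain gradient descent.

**Remark 1.** The lower bounds treat a stage as a black-box problem. They do not cover methods that query individual losses or reuse more than the warm start from earlier stages. The class also places no bound on $f(w_0)-\inf f$. Our hard functions may be unbounded below on $\mathbb R^p$, although their points of small gradient form a bounded set, as in Corollary 1.

## 5 Complexity Comparison

| Method or class | Cost of $\mathsf P(\delta)$ | At $\delta=1/2$ |
|---|---|---|
| Gradient descent [Mokhtari et al., 2019] | $O(\kappa+\alpha L/\beta^2)$ | $O(\kappa^2)$ |
| Accelerated descent [Mokhtari et al., 2019] | $\tilde O(\sqrt\kappa)$ if $\delta\lesssim\kappa^{-1/2}$ | not applicable |
| Deterministic, gradients only | $\tilde\Theta(\delta\kappa)$ | $\tilde\Theta(\kappa)$ |
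| Any method that keeps the basin | $\tilde\Theta(\delta\kappa)$ | $\tilde\Theta(\kappa)$ |
| Deterministic, Hessians priced at $\sqrt\kappa$ | $\tilde\Theta(\delta^{2/3}\kappa^{5/6})$ | $\tilde\Theta(\kappa^{5/6})$ |
| Randomized, gradients only | $\tilde O(\delta^{2/3}\kappa^{5/6})$ | $\tilde O(\kappa^{5/6})$ |
| Randomized, any order | $\Omega((\delta\kappa)^{2/3})$ | $\Omega(\kappa^{2/3})$ |

*Table 1: Cost of one stage. The last five rows are proved here and assume $\delta\ge\kappa^{-1/2}$. The last column takes $L=M^2/\alpha$.*

Gradient descent with unit step on the model contracts the gradient norm by $1-2\mu$. Proposition 1 therefore already removes the term $\alpha L/\beta^2$, and the fair baseline is $O(\kappa)$. Theorem 3 improves on it by a polynomial factor for every $\delta$.

Since $\delta^2$ is of order $m_*/n$ up to a logarithm, the table also answers the question about sample size. In the model of (4), a stage costs $\tilde O(\sqrt\kappa)$ only when $n$ is at least of order $\kappa m_*$, up to logarithms. The larger sample of Mokhtari et al. is thus necessary in that model. For arbitrary randomized stage solvers, Theorem 5 still requires $n$ of order $\sqrt\kappa\,m_*$.

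## 6 Conclusions

A warm start of the quality required by gradient descent permits partial acceleration but not full acceleration. The gain needs both curvature information and the freedom to change basins. The exponent $5/6$ is tight when randomness is confined to a curvature routine costing $\sqrt\kappa$. For unrestricted randomized first-order methods we have only placed the exponent in $[2/3,5/6]$, and its exact value remains open.

## 7 Supplementary Material

### 7.1 Proof of Proposition 1

Let $\Omega$ be a basin and $\mathbb B$ the open unit ball. On $\Omega$ we have $\kappa^{-1}I\preceq\nabla^2f\preceq I$, so $\nabla f:\Omega\to\mathbb B$ is a local diffeomorphism. We show that it is bijective by Hadamard's argument.

Pull the hyperbolic metric of $\mathbb B$ back to $\Omega$. A Cauchy sequence in this metric is Cauchy in the Euclidean norm, because $\|(\nabla^2f)^{-1}\|\le\kappa$. Its gradients stay in a compact subset of $\mathbb B$, so its limit lies in $\Omega$. Thus $\Omega$ is complete. A local isometry from a complete manifold to a connected manifold is a covering. Since $\Omega$ is connected and $\mathbb B$ is simply connected, $\nabla f$ is a diffeomorphism.

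Let $x(v)$ be its inverse and put $\phi(v)=\langle v,x(v)\rangle-f(x(v))$. Then $\nabla\phi(v)=x(v)$ and $I\preceq\nabla^2\phi\preceq\kappa I$. Write $\phi=\phi_1+\phi_2$, where $\phi_1$ is the affine tangent at $0$. On $\mathbb B$ we have $|\phi_2|\le\kappa$ and $\|\nabla\phi_2\|\le\kappa$.

Take a fixed smooth radial cutoff $\vartheta$, equal to $1$ for $\|v\|\le7/8$ and to $0$ for $\|v\|\ge15/16$. Define on $\mathbb R^p$

$$\bar\phi(v)=\phi_1(v)+\vartheta(v)\phi_2(v)+C_2\kappa\,(\|v\|-3/4)_+^2.$$

The Hessian of $\vartheta\phi_2$ is $O(\kappa)$ everywhere and is at least $I$ for $\|v\|\le7/8$. The function $(\|v\|-3/4)_+^2$ is convex and $2$-smooth, with Hessian at least $\frac27I$ for $\|v\|\ge7/8$. For a large universal $C_2$, the function $\bar\phi$ is therefore $1$-strongly convex and $(C_1\kappa/2)$-smooth, for some universal $C_1\ge8$.

Its conjugate $\bar f=\bar\phi^*$ is $1$-smooth and $2\mu$-strongly convex. For $\|v\|<3/4$ we have $\bar\phi=\phi$. Hence $\nabla\bar f(x)=v$ holds exactly when $x=x(v)$, and then $\bar f(x)=\langle v,x\rangle-\phi(v)=f(x)$. ∎

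### 7.2 Proof of Proposition 2

If $\|\nabla\bar f(z_j)\|\le5/8$, then every point within distance $1/10$ of $z_j$ lies in the core. By induction, the runs on $f$ and on $\bar f$ have the same iterates and abort at the same time, if at all.

The function $\bar H$ is $1$-smooth and $\mu$-strongly convex. Put $e=\bar H(x)-\min\bar H$. The standard bound [Nesterov, 2004, Section 2.2] is

$$\bar H(z_j)-\min\bar H\le2e(1-\sqrt\mu)^j.$$

Since $2e\le\|\nabla f(x)-v\|^2/\mu$, the first claim follows.

For the second claim we use the energy of Jin et al. [2018]. Smoothness and convexity give

$$\bar H(z_{j+1})+\tfrac12\|z_{j+1}-z_j\|^2\le\bar H(z_j)+\tfrac12\|\tilde z_j-z_j\|^2\le\bar H(z_j)+\tfrac12\|z_j-z_{j-1}\|^2.$$

Thus $\|z_j-z_{j-1}\|$ and $\|\nabla\bar H(z_j)\|$ are at most $\sqrt{2e}$. Strong convexity gives $\mu\|z_j-x\|\le2\sqrt{2e}$. Consequently

$$\|\nabla\bar f(z_j)\|=\|v+\nabla\bar H(z_j)+\nu(z_j-x)\|\le\tfrac12+3\sqrt{2e}.$$

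If $e\le4a$, then $\sqrt{2e}<0.03$ and neither guard is triggered. ∎

### 7.3 Proof of Theorem 2

**Part (a).** Let $m=\lceil\delta/\sqrt{a\mu}\rceil$ and $v_j=(1-j/m)\nabla f(w_0)$. For $j=1,\dots,m$, set

$$w_j=\mathrm{Solve}\big(w_{j-1},v_j,0,\tfrac12(\delta/(4m))^2\big).$$

Suppose $w_{j-1}$ lies in the core of $w_0$ and $\|\nabla f(w_{j-1})-v_{j-1}\|\le\delta/(4m)$. Then $\|\nabla f(w_{j-1})-v_j\|\le2\delta/m$, so the initial gap is at most $(2\delta/m)^2/(4\mu)\le a$. Proposition 2 gives the same two properties for $w_j$, at a cost of $O(\sqrt\kappa\log\kappa)$. Since $v_m=0$, the point $w_m$ solves the problem.

**Part (b).** Consider a round that starts in a core with $\delta/4<\gamma\le\delta$. Then $s\ge2$, $\mu s\le4\mu\sqrt\kappa\le1/2$, and $\eta\le\min\{a,\mu s\ell^2/2\}$.

*Step 1: the gap of a pair.* Given a model $\bar f$, put

$$F=\bar f-\tfrac\mu2\|\cdot\|^2,\qquad G(x,q)=F(x)+F^*(q)-\langle q,x\rangle,\qquad e(x,u)=G(x,\,u/s-\mu x).$$

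Then $e(x,u)=\bar H(x)-\min\bar H$ for $v=u/s$ and $\nu=\mu$. The corresponding gap for $\nu=0$ is no larger.

The function $G(\cdot,q)$ is convex and $1$-smooth, with minimum $0$. For $q=u/s-\mu x$, its gradient at $x$ is $d=\nabla\bar f(x)-u/s$, so $\|d\|^2\le2e(x,u)$. In particular,

$$e(x,u)\le4a,\ \ \|u\|\le\ell\quad\Longrightarrow\quad\|\nabla\bar f(x)\|\le5/8,\ \text{ so }x\text{ is in the core}. \tag{5}$$

Also, $G(x,\cdot)$ is convex and vanishes at $q+d=\nabla F(x)$. Hence

$$G(x,q+\lambda d)\le G(x,q)\qquad(0\le\lambda\le1). \tag{6}$$

*Step 2: the audit.* If $x_k$ lies in a core, let $e_k=e(x_k,u_k)$, computed with the model of that core, and let $E_k=e_k+\|u_k\|^2$. By Proposition 2, whenever $\hat e_k$ is computed it lies in $[e_k,e_k+\eta]$. Together with (5), this gives two implications.

- **(A)** If $k$ is accepted, then $x_k$ lies in a core, $e_k\le4a$ and $E_k\le\ell^2-k\eta$.
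- **(B)** If $k\le T$, $x_k$ lies in a core, $e_k\le3a$ and $E_k\le\ell^2-(k+1)\eta$, then $k$ is accepted.

Statement (A) also holds for $k=0$, since $e_0=0$ and $\|u_0\|=\ell$.

Let $k$ be the index found by bisection, and use the model of the core containing $x_k$ from now on. We claim that the repair step produces a pair with

$$e(x,u)\le4a,\qquad\|u\|^2\le\ell^2-a/2. \tag{7}$$

This is immediate if $\|u_k\|^2\le\ell^2-a$. Otherwise (A) gives $k<T$ and $e_k<a$. Put

$$q=u_k/s-\mu x_k,\qquad\varphi(t)=G(x_k-tu_k,\,q)=e\big(x_k-tu_k,\ (1-t\mu s)u_k\big).$$

*Step 3: rejection implies $\varphi(1)>3a$.* Suppose that $\varphi(1)\le3a$. By (5), $y_k$ lies in the core, so $d_k=\nabla_xG(y_k,q)$. The update formulas give

$$q_+:=u_{k+1}/s-\mu x_{k+1}=q+\lambda d_k,\qquad\lambda=1/(2s)\le1/4.$$

Since $\nabla_xG(y_k,q_+)=(1-\lambda)d_k$, smoothness and (6) yield

$$G(x_{k+1},q_+)\le G(y_k,q_+)-\tfrac{1-\lambda}2\|d_k\|^2+\tfrac18\|d_k\|^2\le\varphi(1)-\tfrac14\|d_k\|^2. \tag{8}$$

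Convexity gives $\varphi(1)\le e_k-\langle d_k,u_k\rangle$. Adding $\|u_k+d_k/2\|^2=\theta^{-2}\|u_{k+1}\|^2$ to (8), we obtain

$$G(x_{k+1},q_+)+\theta^{-2}\|u_{k+1}\|^2\le E_k. \tag{9}$$

By (8), (9) and (5), the point $x_{k+1}$ lies in the same core and $e_{k+1}\le3a$. As $\theta^{-2}\ge1+2\mu s$, we also have $E_{k+1}\le E_k-2\mu s\|u_{k+1}\|^2$.

If $\|u_{k+1}\|^2\ge\ell^2/2$, this gives $E_{k+1}\le E_k-2\eta$. If not, then $E_{k+1}\le3a+\ell^2/2\le\ell^2-2a$. Since $(k+2)\eta\le2a$, in both cases $E_{k+1}\le\ell^2-(k+2)\eta$. By (B), index $k+1$ is accepted, which is a contradiction.

*Step 4: the repair.* The function $\varphi$ is convex and $\ell^2$-smooth, with $\varphi(0)<a$ and $\varphi(1)>3a$. Hence $\varphi'(1)>2a$. Let $t$ be the first grid point with $\varphi'(t)\ge2a$. The derivative is below $2a$ up to the preceding grid point, so

$$\varphi(t)\le a+2a+\ell^2/(2m^2)\le4a.$$

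By convexity and (5), all grid points up to $t$ lie in the core. At each of them the algorithm's quantity $-\langle d,u_k\rangle$ equals $\varphi'$, so the scan stops exactly at $t$.

The new pair satisfies $u/s-\mu x=q+\frac{1-t\mu s}{4s}d$. Thus (6) gives $e(x,u)\le4a$. Using $\|d\|^2\le8a$,

$$\|u\|^2\le\|u_k\|^2+\tfrac12\langle d,u_k\rangle+\tfrac1{16}\|d\|^2\le\ell^2-a+a/2.$$

This proves (7).

*Step 5: progress and cost.* By (5), (7) and Proposition 2, the landing step returns a point $x'$ in a core with

$$\|\nabla f(x')\|\le\frac{\|u\|}s+\frac{a\gamma}{8\ell^2}\le\gamma\Big(1-\frac a{8\ell^2}\Big).$$

Hence $O(\ell^2)$ rounds suffice. A round uses $T=O(1+\delta\kappa/\ell^3)$ momentum steps, $O(\log\kappa)$ audits, $O(\ell)$ scan points and one landing. All accuracies are inverse polynomial in $\kappa$, because $\delta\ge\kappa^{-1/2}$ and $\ell\le\sqrt\kappa$. Each call to Solve therefore costs $O(\sqrt\kappa\log\kappa)$, and the stated bounds follow. ∎

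### 7.4 Proof of Theorem 3

If $\delta^2\kappa\le1$, use Theorem 2(a). Otherwise use Theorem 2(b) with $\ell=(\delta^2\kappa)^{1/6}$, for which $\delta\kappa/\ell=\ell^2\sqrt\kappa$.

We implement the curvature test in the standard way [Allen-Zhu and Li, 2018]. Let $P_m$ be the Chebyshev polynomial of degree $m$, let $\xi$ be a fresh uniform unit vector, and put $X=\|P_m(I-\nabla^2f(x))\xi\|$.

If the Hessian is positive definite, then $X\le1$. Otherwise it has an eigenvalue at most $-1/\kappa$. With probability at least $1-\zeta'$, the component of $\xi$ along a corresponding unit eigenvector is at least $\zeta'/\sqrt p$ in absolute value. On that event,

$$X\ge\frac{\zeta'}{2\sqrt p}\big(1+\sqrt{2/\kappa}\big)^m\ge3$$

for some $m=O(\sqrt\kappa\log(p/\zeta'))$.

The three-term recurrence computes $X$ from $m$ Hessian-vector products. Gradient differences with a small enough increment, chosen from $L$ and $m$, give $X$ to within $1/2$, and we compare the result with $2$. A union bound over the $O(\ell^2\log\kappa)$ tests proves (3). ∎

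### 7.5 The hard functions

Here $\alpha=1$ and $0<\beta\le1$. We first fix several smooth functions that depend on no parameter.

*The saddle term.* Choose a bounded $g$ with compactly supported derivative such that $\omega(z)=g(z)-3z$ satisfies

$$\omega'(0)=0,\qquad\omega''(0)=1,\qquad|\omega''|\ge1\ \text{ wherever }|\omega'|\le1.$$

For example, let $\omega'$ climb from $-3$ to $2$ and return to $-3$, crossing $[-1,1]$ with slopes $\pm1$. Put $\rho=2+\sup|g|$. Let $\chi:\mathbb R\to[0,1]$ equal $1$ on $[-\rho,\rho]$, vanish outside $(-2\rho,2\rho)$, and satisfy $|\chi'|\le1$. Define

$$\psi(t,z)=-t^2\chi(t/2)-(1-\chi(t))g(z).$$

This function and its derivatives are bounded, and $\psi$ and $\nabla\psi$ vanish at $t=0$. Let $B=\sup|\psi|$.

The function $\Psi=\frac12t^2+\omega(z)+\psi(t,z)$ has $|\partial_t\Psi|\ge2$ for $\rho\le|t|\le2\rho$, and $\partial_z\Psi=-3$ for $|t|\ge2\rho$. Therefore

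$$\|\nabla\Psi\|\le1\quad\Longrightarrow\quad\Psi=-\tfrac12t^2+\omega(z)\ \text{ locally}. \tag{10}$$

*The wall.* Choose $h$ supported in an interval $[0,W]$ with two properties:

- $h'=2B+2$ on a closed interval $\mathcal I\subset(0,W)$ of length $2$.
- Wherever $|h'|\le3/2$, either $h''\ge0$ or $h''\le-2$.

For this, let $h'$ rise from $0$ to $2B+2$, fall to $-(2B+2)$ while crossing $[-3/2,3/2]$ with slope $-2$, and rise back to $0$, antisymmetrically. Let $\sigma$ equal $0$ to the left of $\mathcal I$ and $1$ to its right, with $0\le\sigma'\le1$.

*The family.* Take $x^\circ$ with $\|x^\circ\|=\delta/\beta$, and orthonormal vectors $\mathbf n_1,\dots,\mathbf n_k$ with a common value $A=\langle\mathbf n_j,x^\circ\rangle$. Take unit vectors $v_j$ and offsets $0\le b_j\le A/2-W$. With $\xi_j=\langle\mathbf n_j,x\rangle-b_j$ and $\sigma_j=\sigma(\xi_j)$, define

$$f(x,y,z)=\tfrac\beta2\|x-x^\circ\|^2+\tfrac12\|y\|^2+\omega(z)+\sum_{j=1}^k\Big[h(\xi_j)+\sigma_j\prod_{i<j}(1-\sigma_i)\,\psi(\langle v_j,y\rangle,z)\Big]. \tag{11}$$

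Among the walls that a point has passed, only the first in the list switches on its direction of negative curvature.

**Lemma 1.** *The function (11) is $(1,\beta)$-strongly Morse, and its gradient and Hessian are $M_0$-Lipschitz for a universal $M_0\ge1$. The origin is a valid input to $\mathsf P(\delta)$. At any point with $\|\nabla f\|\le1$ and $\nabla^2f\succ0$, every $\xi_j$ is less than $W$.*

*Proof.* At the origin the gradient has norm $\delta$ and the Hessian is $\mathrm{diag}(\beta I,I,1)$.

Let $\Phi$ be the sum of the terms containing $\psi$, viewed as a function of $(\sigma_1,\dots,\sigma_k,y,z)$. It is affine in each $\sigma_j$ and bounded by $B$ on $[0,1]^k$, so $|\partial\Phi/\partial\sigma_j|\le2B$. When $\xi_j\in[0,W]$, the quadratic term has slope at most $1/2$ in absolute value along $\mathbf n_j$. Hence, if $\xi_j\in\mathcal I$, the derivative of $f$ along $\mathbf n_j$ is at least $3/2$.

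At a point with $\|\nabla f\|\le1$, every $\sigma_j$ is therefore locally constant, equal to $0$ or $1$. Locally, $f$ is then a function of $x$ plus a function of $(y,z)$.

The $x$-part has eigenvalues $\beta$ or $\beta+h''(\xi_j)$, with $|h'(\xi_j)|\le3/2$. These have absolute value at least $\beta$. If all $\sigma_j$ vanish, the other part is $\frac12\|y\|^2+\omega(z)$. Otherwise it is $\Psi(\langle v_j,y\rangle,z)$ plus half the squared norm on $v_j^\perp$, where $j$ is the first index with $\sigma_j=1$. In both cases its eigenvalues have absolute value at least $1$. In the second case one of them is $-1$, by (10). This proves the Morse property and the last claim.

It remains to bound second and third derivatives along a unit direction, for which $\sum_j\dot\xi_j^2\le1$. Only $\Phi$ needs attention. Put $S_i=\sum_{j\le i}\sigma_j$, and let $U$ be a set of one to three indices with maximum $m$. The mixed partial derivative of $\Phi$ in $(\sigma_i)_{i\in U}$ equals $\prod_{j<m,\,j\notin U}(1-\sigma_j)$ times a function that is bounded together with its $(y,z)$-derivatives. The product is at most

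$$e^{3-S_m}\le e^3\prod_{i\in U}e^{-S_i/3}.$$

Repeated derivatives in the same $\sigma_i$ vanish. By the chain rule, it suffices to bound

$$\sum_ie^{-S_i/3}\,|\sigma^{(l)}(\xi_i)|\,|\dot\xi_i|^l,\qquad l=1,2,3.$$

For $l\ge2$ this is immediate. For $l=1$, nonnegativity of $\sigma$ gives $\sigma'^2\le2\|\sigma''\|_\infty\sigma$. The bound then follows from Cauchy–Schwarz and $\sum_i\sigma_ie^{-2S_i/3}\le\int_0^\infty e^{-2t/3}\,dt$. ∎

We use these functions with $M=M_0$ and $\beta=M_0/\kappa$. Their Hessian Lipschitz constant is at most $M^2/\alpha$, a relation preserved by rescaling. If $\kappa<M_0$, Theorems 4 and 5 hold trivially for small $c$.

### 7.6 Proof of Theorem 4

Let $K=2J+2$, $x\in\mathbb R^K$ and $y\in\mathbb R^{p-K-1}$, so that $y$ has dimension at least $Q+2$. Put $A=\delta/(\beta\sqrt K)$ and $x^\circ=(A,\dots,A)$. Each coordinate of $x$ has $S=\lfloor A/(4W)\rfloor$ disjoint *slots* $[2Wl,2Wl+W]$, for $0\le l<S$. We show that the method fails if $Q+1<S$, which proves the theorem.

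Treat the output as one more Hessian query. Call a slot of coordinate $i$ *free* if no query so far, including the current one, has $x_i$ in it. Every coordinate always has a free slot.

The adversary starts with no walls and answers each query using the current function (11). Before answering a Hessian query, it looks for a coordinate $i$ that has no wall and has a free slot below $x_i$. If one exists, it appends one wall in that slot, with the $i$-th coordinate vector as normal. It chooses the vector $v_j$ of this wall orthogonal to the $y$-components of all queries so far.

Appending a wall changes no earlier answer:

- Its $h$-term vanishes near every earlier query, because its slot is free.
- Its $\psi$-term has zero value and gradient at every earlier query, because $\langle v_j,y\rangle=0$.
- Near an earlier Hessian query that created a wall, that wall has $\sigma=1$. The new $\psi$-term thus vanishes identically there.
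- At an earlier Hessian query that created no wall, all free slots of unused coordinates lay above the query. The new wall thus has $\sigma=0$ nearby.

All answers are therefore consistent with the final function.

If the output creates a wall, it has $\xi_j>W$ and is invalid by Lemma 1. Otherwise, each of the at least $K/2$ unused coordinates has a free slot above $x_i$. For these coordinates $x_i<A/2$, and $\partial_if=\beta(x_i-A)<-\beta A/2$. Hence

$$\|\nabla f\|>\sqrt{K/2}\cdot\frac{\beta A}2=\frac\delta{2\sqrt2}>\frac\delta4, \tag{12}$$

and the output is again invalid. ∎

### 7.7 Proof of Theorem 5

**Part (a).** Let $K=\lfloor(\delta/(8W\beta))^{2/3}\rfloor$ and suppose $Q+1\le K/2$. Then $A=\delta/(\beta\sqrt K)\ge8WK$. In (11) use $K$ walls with $b_j=3Wj$, a scalar $y$, and $v_j=1$. Let $(\mathbf n_j)$ be a uniformly random orthonormal family in $\mathbb R^D$, and let $x^\circ=A\sum_j\mathbf n_j$.

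To make distant queries uninformative, multiply the sum in (11) by $\chi(\|x\|/\Lambda)$. The sum and its gradient are $O(K)$. Take $\Lambda$ large in terms of $K$ and $\beta$ only. Then $\|\nabla f\|>1$ for $\|x\|\ge\Lambda$, the function is unchanged for $\|x\|\le\Lambda$, and the Lipschitz constants grow by at most $1$. Lemma 1 thus still holds, with $M_0$ chosen at the outset to allow for this increase.

We define a simulated oracle that discloses $x^\circ$ at the start and at most one normal per query. If $\|x\|>2\rho\Lambda$, the true answer depends only on $x^\circ$. Otherwise, let $U$ be the set of undisclosed indices and $\bar{\mathbf n}$ the mean of their normals. This mean is determined by what has been disclosed. Put $t=\langle\bar{\mathbf n},x\rangle$.

At most one $j\in U$ has $t\in[b_j-W/2,\,b_j+3W/2]$, and the oracle discloses that normal. For all other $j\in U$, it answers as if $h(\xi_j)=0$ and $\sigma_j=\mathbf 1\{t>b_j\}$ near the query. This agrees with the true function near the query provided that

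$$|\langle\mathbf n_j-\bar{\mathbf n},x\rangle|\le W/2\qquad\text{for all }j\in U. \tag{13}$$

In the simulation, each query and each index chosen for disclosure depend only on the random seed and the vectors already disclosed. Conditionally on these, the law of the remaining normals is invariant under orthogonal maps that fix the disclosed vectors. The vector $\mathbf n_j-\bar{\mathbf n}$ has norm at most $1$ and is orthogonal to all disclosed vectors, including $x^\circ$. Hence

$$\mathbb E\langle\mathbf n_j-\bar{\mathbf n},x\rangle^2\le\frac{(2\rho\Lambda)^2}{D-K-1}.$$

Treat the output as a final query. For large $D$, Chebyshev's inequality and a union bound show that (13) holds throughout with probability at least $3/4$. On this event the real and simulated runs coincide.

Suppose the output is valid on this event. Then $\|x\|<\Lambda$, and at least $K/2$ undisclosed walls have $\xi_j\notin[0,W]$. By Lemma 1, these walls have $\xi_j<0$. The derivative along each of their normals is then below $-\beta A/2$, and (12) gives a contradiction. The average success probability is therefore at most $1/4$. A method that succeeds with probability $1/2$ must have $Q+1>K/2$.

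**Part (b).** Let $A=\delta/\beta$ and $f(x)=\frac\beta2(x-A)^2+h(x-b)$, where $[b,b+W]$ is uniform among the $S=\lfloor A/(4W)\rfloor$ slots. The argument of Lemma 1 shows that $f$ is in the class.

The basin of the origin lies to the left of $b+\mathcal I$, and $|f'|\ge\delta/2$ to the left of $b$. A valid output must therefore lie in the chosen slot. Run the method on the function without the wall. Its queries and output meet at most $Q+1$ slots. If the chosen slot is not among them, the real run is identical and fails. Thus $(Q+1)/S\ge1/2$. ∎

### 7.8 Proof of Corollary 1

Use the sample sizes $m_0,2m_0,\dots,N$, with the last one capped at $N$. Work on the event that (1) holds for all of them. Each $R_n$ is then $(\alpha/2,\beta/2)$-strongly Morse on $B^p(r)$ and has gradient norm above $\alpha/2$ on the boundary. Every basin that meets the ball thus lies inside it. The proofs of Theorems 2 and 3 use the Morse property only at tested points and in their basins. They therefore apply once the audit also rejects points outside the ball.

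Let $m<n\le2m$ be consecutive sizes, and suppose $\|\nabla R_m(w_m)\|\le\epsilon_m$ and $\nabla^2R_m(w_m)\succ0$. Then $\|\nabla R(w_m)\|\le2\epsilon_m\le\alpha$ and $\nabla^2R(w_m)\succ-\frac\beta2I$. The Morse property gives $\nabla^2R(w_m)\succeq\beta I$, and so $\nabla^2R_n(w_m)\succ0$. Since $\epsilon_m\le\sqrt2\,\epsilon_n$,

$$\|\nabla R_n(w_m)\|\le2\epsilon_m+\epsilon_n\le4\epsilon_n.$$

The stage is thus an instance of $\mathsf P(\delta_n)$ with $\delta_n=8\epsilon_n/\alpha\le1/2$ and target accuracy $\epsilon_n$. Here $\delta_n^2=64m_*(\log n)/n$. By Theorem 3, the stage costs $\tilde O(n\sqrt\kappa+m_*^{1/3}n^{2/3}\kappa^{5/6})$ sample evaluations. Summing over the geometric schedule and taking a union bound over the stages completes the proof. ∎
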